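# Implicit Regularization towards Neural ODEs beyond Small Targets

Claude

*Autonomous unpublished manuscript*

## Abstract

Marion, Wu, Sander and Biau (2024) proved that a residual network trained by gradient flow tends to an interpolating neural ODE as depth and training time go to infinity. Their theorem requires the mean squared target to be $O(n^{-4}q^{-3})$, where $n$ is the sample size and $q$ the hidden dimension. We remove the smallness assumption for scalar targets, odd bounded activations and spherical inputs of dimension proportional to $n$. The architecture, initialization and gradient flow are unchanged, and width $n^{3/2+\varepsilon}$ suffices. The weights may travel a distance that diverges with $n$, so the proof cannot rely on a local Polyak-Łojasiewicz condition around the initialization. In the general setting of the original theorem, we obtain the optimal order of the convergence rate and a much larger range of targets. We also show that width one suffices for suitable smooth initializations. In both settings, the network of depth $L$ stays within $O(1/L)$ of a neural ODE at all training times.

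## 1 Introduction

A residual network (He et al., 2016) with the recursion

$$h_k=h_{k-1}+\frac1{L\sqrt m}V_k\,\sigma\Big(\frac1{\sqrt q}W_kh_{k-1}\Big),\qquad k=1,\dots,L,\tag{1}$$

is an Euler scheme for a neural ODE (Chen et al., 2018) when its weights vary regularly with $k$. Marion et al. (2024) asked whether training preserves this regularity. Their Theorem 6 gives a positive answer for infinite training time: the loss tends to zero, and the network converges to a neural ODE with Lipschitz weights that interpolates the data.

That theorem assumes $\frac1n\sum_i\|y_i\|^2\le C$, where the proof gives $C=O(n^{-4}q^{-3})$. Since the initial output is zero, the loss must be tiny before training starts. The reason is that the flow is confined to a ball on which a Polyak-Łojasiewicz (PL) inequality holds. We will see that no such argument, if uniform in the targets, can go beyond $C\asymp1/n$.

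**Contributions.** Our main result, Theorem 3, proves the long-time and large-depth limit for targets of any bounded size, when $n$ is proportional to the input dimension $d$. Theorem 5 treats the general setting of Marion et al. (2024), with weaker assumptions and stronger conclusions. Both rest on Proposition 1, which gives a depth rate that is uniform in time. For the weight-tied initialization, the results compare as follows.

| | Marion et al., Theorem 6 | Theorem 5 | Theorem 3 ($n\asymp d$) |
|---|---|---|---|
| Targets | mean square $\lesssim n^{-4}q^{-3}$ | mean square $\lesssim 1/(nq)$; $\lesssim1/n$ for sub-Gaussian inputs with $q\asymp d\le n$ | $\lvert y_i\rvert\le\log n$ |
| Width | $m\gtrsim n\log n$ | $m\gtrsim n$ | $q\ge n^{1+\varepsilon}$, $m\ge n^{1/2+\varepsilon}q\log q$ |
| Depth | $L\gtrsim\sqrt{nq}$ | any | any |
| Decay rate of the loss | $n^{-3/2}q^{-1}$ | $1/n$ (optimal) | $1/n$ |
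| Distance to the ODE | $o(1)$ | $O(1/L)$ | $O(1/L)$ |

The factor $\log n$ in the first column is needed for the failure probability of that theorem to be below one.

## 2 Related work

**Deep residual networks and neural ODEs.** Sander et al. (2022) study the ODE limit of trained linear networks. For nonlinear networks with independent layers, Chizat (2025), Chaintron et al. (2026) and Gibson and Reisinger (2026) give rates of convergence to a mean ODE. The bound of Chizat (2025) includes the rate $1/L$ for tied weights. These nonlinear estimates concern a fixed training horizon.

**Long-time convergence.** The closest results, besides Marion et al. (2024), are those of Barboni et al. (2022, 2024), whose local PL analysis requires a small initial loss. Barboni et al. (2022) reach general targets by freezing and rescaling the input and output matrices, and they point out the difficulty of training the input matrix. Here both matrices are trained and neither is rescaled. At fixed depth, Song et al. (2021) obtain subquadratic width for shallow networks, and Tsipory et al. (2026) leave the neighborhood of the initialization by adding noise. Chen et al. (2022) allow feature learning when $n\le d$, or when a single layer is trained.

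**Proof techniques.** We use Hermite expansions as in Nguyen and Mondelli (2020), the small-ball approach of Koltchinskii and Mendelson (2015), and hypercontractivity, which Mei et al. (2022) applied to random features. Treating sparse and spread vectors separately is an idea from Rudelson and Vershynin (2008). Balancedness of consecutive layers comes from Arora et al. (2018) and Du et al. (2018). Bounding the length of a trajectory by the decrease of the residual is classical; see Oymak and Soltanolkotabi (2019).

## 3 Definitions and notation

We write $\|\cdot\|$ for Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm.

**Residual network.** For $x\in\mathbb R^d$, set $h_0=Ax\in\mathbb R^q$, apply (1), and output $F^L(x)=Bh_L\in\mathbb R^{d'}$. Here $V_k\in\mathbb R^{q\times m}$, $W_k\in\mathbb R^{m\times q}$, $Z_k=(V_k,W_k)$ and $q\ge d+d'$. The activation $\sigma$ is $\mathcal C^2$, Lipschitz and nonlinear, with $\sigma(0)=0$. It may be unbounded, as GELU is. The parameter $\theta=(A,(Z_k)_k,B)$ carries the Euclidean norm

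$$\|\theta\|^2=\|A\|_F^2+\frac1L\sum_{k=1}^L\big(\|V_k\|_F^2+\|W_k\|_F^2\big)+\|B\|_F^2 .$$

**Data and loss.** The inputs lie in a compact set $\mathcal X$ and satisfy $\|x_i\|=\sqrt q$, as in Marion et al. (2024). Let $\xi_i=x_i/\sqrt q$. The matrices $X$, $\Xi$, $Y$ have columns $x_i$, $\xi_i$, $y_i$. Put $\Lambda=\|\Xi\|^2$, so that $\max(1,n/d)\le\Lambda\le n$. The loss is $\ell^L=\frac1n\sum_i\|F^L(x_i)-y_i\|^2$.

**Initialization.** The initial parameter $\bar\theta$ is

$$\bar A=(I_d,0)^\top,\qquad \bar V_k=0,\qquad \bar W_k=\mathcal W_0(k/L),\qquad \bar B=(0,I_{d'}),$$

where $\mathcal W_0$ is a random Lipschitz path independent of the data. The initial output is zero. The *weight-tied* initialization of Marion et al. (2024) is $\mathcal W_0\equiv\bar W$, a standard Gaussian matrix.

**Training algorithm.** All parameters follow the unclipped flow

$$\frac{dA}{dt}=-\frac{\partial\ell^L}{\partial A},\qquad\frac{dZ_k}{dt}=-L\frac{\partial\ell^L}{\partial Z_k},\qquad\frac{dB}{dt}=-\frac{\partial\ell^L}{\partial B}.$$

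It is defined for all $t\ge0$ (Appendix A).

**Neural ODE.** Weights $A(t)$, $\mathcal Z(\cdot,t)=(\mathcal V,\mathcal W)(\cdot,t)$ and $B(t)$ define

$$H(0,t)=A(t)x,\qquad\partial_sH=\tfrac1{\sqrt m}\mathcal V\,\sigma\big(\tfrac1{\sqrt q}\mathcal WH\big),\qquad F(x;t)=B(t)H(1,t).$$

Let $\mathrm{err}^L(t,t')$ be the supremum over $k$ and $x\in\mathcal X$ of

$$\|A^L(t)-A(t')\|+\|Z_k^L(t)-\mathcal Z(\tfrac kL,t')\|+\|B^L(t)-B(t')\|+\|h^L_k(t)-H(\tfrac kL,t')\|+\|F^L(x;t)-F(x;t')\|.$$

**Definition 1.** Training has a *uniform neural ODE limit with rate $\mu$* if there are $\Gamma,L_0<\infty$ and weights indexed by $t\in[0,\infty]$, with each $\mathcal Z(\cdot,t)$ $\Gamma$-Lipschitz, such that for all $L\ge L_0$ and $t\ge0$:

1. $\ell^L(t)\le e^{-\mu t}\ell^L(0)$;
2. $\mathrm{err}^L(t,t)\le\Gamma/L$;
3. $\mathrm{err}^L(t,\infty)\le\Gamma(1/L+e^{-\mu t/2})$;
4. $F(x_i;\infty)=y_i$ for every $i$.

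Items 3 and 4 imply the four limit statements in Theorem 6 of Marion et al. (2024). The constants $\Gamma$ and $L_0$ may depend on the data, the widths and $\mathcal W_0$, but not on $L$ or $t$.

## 4 Large-depth limit of residual networks

All proofs are in the appendix.

### 4.1 A depth rate that is uniform in training time

Let $J_\theta$ be the differential of $\theta\mapsto(F^L(x_i))_i\in\mathbb R^{d'\times n}$, and $J^*_\theta$ its adjoint. We call $\theta$ *$\gamma$-coercive* if $\|J_\theta^*R\|\ge\gamma\|R\|_F$ for all $R$. This implies the PL inequality at $\theta$ with constant $4\gamma^2/n$.

**Proposition 1.** *Let $\gamma>0$. Suppose that, for infinitely many depths, the whole training trajectory is $\gamma$-coercive. Then training has a uniform neural ODE limit with rate $\gamma^2/n$.*

### 4.2 Convergence in the long-time limit without small targets

Fix $\alpha\ge2$ and $\varepsilon\in(0,1/2]$.

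**Assumption (H).** The initialization is weight-tied and $d'=1$. The activation is odd, and $\sigma,\sigma',\sigma''$ are bounded (for example $\sigma=\tanh$). The pairs $(x_i,y_i)$ are i.i.d., with $\xi_i$ uniform on the unit sphere and $|y_i|\le\log n$. Finally,

$$2d\le n\le\alpha d,\qquad q\ge n^{1+\varepsilon},\qquad m\ge n^{1/2+\varepsilon}\,q\log q .$$

The dependence of $y_i$ on $x_i$ is arbitrary. In this subsection, constants depend only on $\sigma,\alpha,\varepsilon$, and $o(1)$ refers to $n\to\infty$, uniformly under (H). Let $\tilde y$ be the orthogonal projection of $y=Y^\top$ on $\ker\Xi$, that is, the residual of linear regression. Set

$$\Phi(A)=m^{-1/2}\sigma(\bar WA\Xi),\qquad M_*=n^{1/4+\varepsilon/8}.$$

The next proposition controls the features on a ball of diverging radius.

**Proposition 2.** *Under (H), with probability $1-o(1)$, the following hold for all $A=\bar A+\Delta$ with $\|\Delta\|_F\le M_*$:*

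*(a) $\|\Phi(A)\|\le C(1+\|\Delta\|_F)$;*

*(b) $\|\Phi(A)a\|+\|\Xi a\|\ge c\|a\|$ for all $a\in\mathbb R^n$;*

*(c) $\|\Phi(A)\tilde y\|\le C\big(\|\tilde y\|\log n+\|\tilde y\|_\infty\|\Delta\|_F^2\big)$.*

The ball contains matrices that merge two inputs, so $\Phi(A)$ can be singular. The term $\|\Xi a\|$ compensates for this, and the skip connections supply it.

**Theorem 3.** *Under (H), the following hold with probability $1-o(1)$.*

*(i) For every $L\ge1$ and $t\ge0$, $\ \ell^L(t)\le e^{-ct/n}\ell^L(0)$.*

*(ii) Training has a uniform neural ODE limit with rate $c/n$.*

*(iii) For every $L\ge1$, the trajectory has length at most $n^{1/4+o(1)}$, and $\|B^L(\infty)\|^2\ge n^{-o(1)}\|\tilde y\|$.*

If the targets are random signs independent of the inputs, then $\|\tilde y\|\asymp\sqrt n$. The norm of $B$ then grows from $1$ to $n^{1/4+o(1)}$.

Here is the idea of the proof. Statement (b) gives coercivity proportional to $\|B\|$. If $\|B\|$ stayed of order one, the resulting bound on the length would be of order $\sqrt n$, far more than $M_*$. However, by (c), the loss can fall below that of linear regression only if the product of the sizes of $B$ and $V$ grows. An approximate conservation law keeps these two sizes comparable. Progress therefore increases $\|B\|$, which shortens the rest of the trajectory.

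### 4.3 Generalizations to other data, widths and initializations

We return to the setting of Section 3, with any $d'$ and any $q\ge d+d'$.

An initialization has *order $N\in\mathbb N^*$* if each $\mathcal W_0(s)$ is a standard Gaussian matrix, and its values at points of $(0,1]$ pairwise at least $1/N$ apart are mutually independent. The weight-tied initialization has order one. An example of order $N$ is

$$\mathcal W_0\big(\tfrac{j+u}{2N}\big)=\cos(\tfrac{\pi u}2)\,G_j+\sin(\tfrac{\pi u}2)\,G_{j+1},\qquad 0\le j<2N,\quad u\in[0,1],$$

with independent standard Gaussian matrices $G_j$.

The inputs are now deterministic and satisfy, for some integer $r\ge2$,

$$|\langle\xi_i,\xi_j\rangle|\le n^{-1/r}\qquad(i\ne j).\tag2$$

If the $\sqrt d\,\xi_i$ are i.i.d. and sub-Gaussian with variance proxy $v^2$, then (2) fails with probability at most $n^2\exp(-dn^{-2/r}/2v^2)$. This is less than the corresponding term in the failure probability of Marion et al. (2024). Set

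$$\kappa=\min\Big(1,\frac m\Lambda,\frac{mN}{q\Lambda}\Big).$$

**Proposition 4.** *There are $c_1,c_2,c_3,\gamma>0$, depending only on $\sigma$ and $r$, with the following property. Assume (2), an initialization of order $N$, $mN\ge c_1n$ and $L\ge N$. Then, with probability at least $1-2e^{-c_2mN/\Lambda}$, every $\theta$ with $\|\theta-\bar\theta\|\le c_3\sqrt\kappa$ is $\gamma$-coercive. For tied weights, the event does not depend on $L$.*

**Theorem 5.** *Assume (2), an initialization of order $N$, and $mN\ge c_1n$. There is $c=c(\sigma,r)>0$ such that, with probability at least $1-2e^{-c_2mN/\Lambda}$, training has a uniform neural ODE limit with rate $c/n$ for all targets satisfying*

$$\frac1n\sum_i\|y_i\|^2\le\frac{c\kappa}n .$$

*For each $L\ge N$, the bound $\ell^L(t)\le e^{-ct/n}\ell^L(0)$ holds for these targets with the same probability. For tied weights, it holds for all $L\ge1$ simultaneously.*

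For tied weights, $\kappa\ge1/q$. If moreover the inputs are sub-Gaussian with $v=O(1)$ and $q\asymp d\le n$, then $\Lambda\asymp n/d$ with high probability, so $\kappa\asymp1$. With $N\ge c_1n$, the theorem applies at width $m=1$.

**Remark (optimality).** At initialization, $J^*Y$ has blocks $\bar B^\top YX^\top$, $\bar B^\top Y\Phi_k^\top$, $0$ and $YX^\top\bar A^\top$, where $\Phi_k=m^{-1/2}\sigma(\bar W_k\bar A\Xi)$; see (3) below. This limits any statement that is uniform in the targets.

- *Width.* Suppose $mN+d<n$, and either $L=N$ or the weights are tied. Some arbitrarily small $Y\ne0$ annihilates all blocks, and the flow does not move.
- *Rate.* Suppose $n\ge2d$. By (12) below, $\frac1L\sum_k\Phi_k^\top\Phi_k$ has trace $O(n)$. Hence some $Y\neq0$ with rows in $\ker X$ has $\|J^*Y\|\le C\|Y\|_F$. For this target the initial decay rate is $O(1/n)$.
- *Radius.* Suppose $n>d$, and take $Y\ne0$ supported on its first row with $YX^\top=0$. Setting the first row of $\bar B$ to zero gives a critical point with positive loss at distance one from $\bar\theta$.

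Confinement to a PL ball of radius $M$ and constant $\mu$ uses the condition $\ell^L(0)\lesssim\mu M^2$. By the last two points, this condition forces $\ell^L(0)\lesssim1/n$. Theorem 5 reaches that limit and Theorem 3 goes past it.

## 5 Conclusion

Small targets are not needed for residual networks trained to convergence to approach a neural ODE. We proved this for scalar outputs and $n\asymp d$, at subquadratic width. At linear width and for general data, Theorem 5 still has a smallness condition. Whether targets of order one can be handled at linear width, or for $n\gg d$, remains open.

# Appendix

**Organization of the Appendix.** Section A describes the dynamics and proves Proposition 1. Section B proves the other results. Section C states the standard facts (F1)–(F5) and proves Lemmas 6–8. We write $\operatorname{rms}(a_k)=(\frac1L\sum_{k=1}^La_k^2)^{1/2}$ and $\bar\xi_i=\bar A\xi_i$.

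## A Some general results on the gradient flow

### A.1 Backpropagation and length of the trajectory

Let $H_k\in\mathbb R^{q\times n}$ collect the hidden states of the sample. Put $U_k=H_k/\sqrt q$ and $\Phi_k=m^{-1/2}\sigma(W_kU_{k-1})$, so that $H_k=H_{k-1}+V_k\Phi_k/L$. A second index denotes a column. For $R\in\mathbb R^{d'\times n}$, define

$$P_L=B^\top R,\qquad P_{k-1,i}=\big(I+\tfrac1LD_{k,i}^\top\big)P_{k,i},\qquad D_{k,i}=\tfrac1{\sqrt{mq}}V_k\operatorname{diag}\big(\sigma'(W_kU_{k-1,i})\big)W_k .$$

By the chain rule, the blocks of $J^*R$ for $A,V_k,W_k,B$ are

$$P_0X^\top,\qquad P_k\Phi_k^\top,\qquad m^{-1/2}\big((V_k^\top P_k)\odot\sigma'(W_kU_{k-1})\big)U_{k-1}^\top,\qquad RH_L^\top.\tag3$$

We use the time $\tau=2t/n$, and a prime on a time-dependent quantity denotes $d/d\tau$. With the residual $R=Y-BH_L$, the flow reads $\theta'=J^*R$, and $R'=-JJ^*R$.

Let $\rho=\|R\|_F$ and $\mathcal L(\tau)=\int_0^\tau\|\theta'\|$. Then $\rho\rho'=-(\mathcal L')^2$. Hence $\mathcal L(\tau)\le\sqrt\tau\|Y\|_F$, and the flow is global. If $Y=0$ it is constant, and otherwise $\rho>0$ at all times. At a $\gamma$-coercive point,

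$$\mathcal L'\ge\gamma\rho,\qquad-\rho'\ge\gamma\mathcal L'\ge\gamma^2\rho.\tag4$$

A $\gamma$-coercive trajectory therefore has length at most $\|Y\|_F/\gamma$ and satisfies $\ell^L(t)\le e^{-4\gamma^2t/n}\ell^L(0)$.

### A.2 Proof of Proposition 1

In this proof, constants may depend on everything except depth and time. Call a depth *good* if its trajectory is $\gamma$-coercive. Write (1) as $h_k=h_{k-1}+f(h_{k-1},Z_k)/L$. Write $P_{k,i}=Q_{k,i}R_i$, where $Q_{k,i}$ obeys the backward recursion with $Q_{L,i}=B^\top$.

**Bounds at good depths.** By (4), $\|\theta\|\le C$ and $\rho\le Ce^{-\gamma^2\tau}$. We have $\|f(h,Z)\|\le C\|Z\|^2\|h\|$ and $\|D_{k,i}\|\le C\|Z_k\|^2$, so all $h_k$ and $Q_{k,i}$ are bounded. Then (3) gives $\|Z_k'\|\le C\rho\|Z_k\|$, and Grönwall's inequality gives $\max_k\|Z_k\|\le C$.

On bounded sets, $f$ and its first derivatives are Lipschitz. Consecutive values of $h_k$ and of $Q_{k,i}$ differ by at most $C/L$. As in Marion et al. (2024), it follows that

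$$\|(Z_{k+1}-Z_k)'\|\le C\rho\,\big(\|Z_{k+1}-Z_k\|+1/L\big),$$

and hence $\|Z_{k+1}-Z_k\|\le C/L$ at all times.

**Comparison of two depths.** Let $L$ be arbitrary and let $\tilde L\ge L$ be good. Tildes refer to depth $\tilde L$. Identify $(Z_k)$ with the step function $Z(s)=Z_{\lceil Ls\rceil}$ on $(0,1]$, and set

$$e=\tfrac1L+\|A-\tilde A\|+\sup_s\|Z(s)-\tilde Z(s)\|+\|B-\tilde B\|.$$

Then $e(0)\le C/L$. While $e\le1$, both networks have bounded weights. The step functions $h(s)=h_{\lceil Ls\rceil-1}$ and $Q(s)=Q_{\lceil Ls\rceil,i}$ then satisfy

$$h(s)=Ax+\int_0^sf(h,Z)+O(\tfrac1L),\qquad Q(s)=B^\top+\int_s^1\partial_1f(h,Z)^\top Q+O(\tfrac1L),\tag5$$

and so do their analogues at depth $\tilde L$. By Grönwall's inequality in $s$, the two pairs differ by at most $Ce$.

By (3), for every $R$, the step functions $J^*R$ and $\tilde J^*R$ are bounded by $C\|R\|_F$ and differ uniformly by at most $Ce\|R\|_F$. The parameter norm is the $L^2$ norm of step functions. Thus $\|JJ^*-\tilde J\tilde J^*\|\le Ce$, and there is a constant $e_0\in(0,1]$ such that $\theta$ is $\gamma/2$-coercive while $e\le e_0$.

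On that time interval,

$$(R-\tilde R)'=-JJ^*(R-\tilde R)-(JJ^*-\tilde J\tilde J^*)\tilde R,\qquad R(0)=\tilde R(0).$$

Therefore $\|R-\tilde R\|_F(\tau)\le C\int_0^\tau\exp(-\gamma^2(\tau-u)/4)\,e(u)\tilde\rho(u)\,du$. Integrating gives $\int_0^\tau\|R-\tilde R\|_F\le C\int_0^\tau e\tilde\rho$. Since $\theta'-\tilde\theta'=J^*(R-\tilde R)+(J^*-\tilde J^*)\tilde R$, we obtain

$$e(\tau)\le\frac CL+C\int_0^\tau e\,\tilde\rho .$$

As $\int_0^\infty\tilde\rho\le C$, this yields $e\le C/L$. For $L\ge L_0$ large enough, $e$ never reaches $e_0$, so these bounds hold at all times. Item 1 of Definition 1 follows from (4).

**Passage to the limit.** The weights at good depths form a Cauchy sequence, uniformly in $s$ and $\tau$. Their limit is $C$-Lipschitz in $s$ by the first step. It lies within $C/L$ of the weights at every depth $L\ge L_0$.

At good depths the speed in supremum norm is at most $Ce^{-\gamma^2\tau}$. Hence the limit converges as $\tau\to\infty$, with error $Ce^{-\gamma^2\tau}$. Equation (5) transfers both estimates to hidden states and outputs, which proves items 2 and 3. Item 4 follows from items 1 and 3. ∎

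## B Proofs of the results of the main paper

In B.1 and B.2, $n$ is large and we work on the event of Lemma 8. We write

$$y_*=\|\tilde y\|,\qquad K=\|\tilde y\|_\infty\le\min\big(y_*,\,C\log^{3/2}n\big),\qquad\delta=1/\log n .$$

### B.1 Proof of Proposition 2

We condition on the data. Let $w_1,\dots,w_m$ be the rows of $\bar W$, and $w$ a standard Gaussian vector. By (F2), we may assume $\|\bar W\|\le3\sqrt m$.

**Statement (a).** For a unit vector $a$, the function $w\mapsto\sum_ia_i\sigma(\langle w,\bar\xi_i\rangle)$ is odd and $C$-Lipschitz. By (F1), the rows of $\sqrt m\,\Phi(\bar A)$ are centered and $C$-sub-Gaussian. So $\|\Phi(\bar A)\|\le C$ by (F2). Moreover, $\|\Phi(A)-\Phi(\bar A)\|_F\le Cm^{-1/2}\|\bar W\Delta\Xi\|_F\le C\|\Delta\|_F$.

**Statement (b).** It suffices to treat unit vectors $a$ with $\|\Xi a\|\le1/4$. Let $v_i=A\xi_i$, $\hat v_i=v_i/\|v_i\|$ (zero if $v_i=0$), and $g(w)=\sum_ia_i\sigma(\langle w,v_i\rangle)$. Define

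$$S=\{i:\ \|\Delta\xi_i\|+\|\Delta^\top\bar\xi_i\|>\delta\}.$$

Then $|S|\le CM_*^2/\delta^2\le n^{0.9}-1$. By Lemma 8,

$$\|a_S\|\le2\|\Xi_Sa_S\|\le2\|\Xi a\|+C\|a_{S^c}\|,$$

so $\|a_{S^c}\|\ge c$.

Fix $p\ge3$ with $\eta_p(1)\ne0$, in the notation of (F3). Since $\sigma$ is bounded and $|\sigma(z)-\sigma'(0)z|\le Cz^2$, we have $|\eta_p(s)|\le C\min(1,s^2)$. Consider the matrix

$$\Psi_{ji}=\mathbb E\big[\mathrm{He}_p(\langle w,\bar\xi_j\rangle)\,\sigma(\langle w,v_i\rangle)\big]=\eta_p(\|v_i\|)\langle\bar\xi_j,\hat v_i\rangle^p .$$

For $j\notin S$, we have $\Psi_{jj}=\eta_p(1)+O(\delta)$. For such $j$, put $t_{ji}=\langle\bar\xi_j,v_i\rangle=\langle\xi_j,\xi_i\rangle+\langle\Delta^\top\bar\xi_j,\xi_i\rangle$. Lemma 8, applied to $\{i,j\}$ and to $S\cup\{j\}$, gives

$$|t_{ji}|\le2\delta\ \ (i\ne j),\qquad\sum_it_{ji}^2\le C,\qquad\sum_{i\in S}t_{ji}^2\le C\delta^2 .$$

Now $|\Psi_{ji}|\le Ct_{ji}^2$ for all $i$, and $|\Psi_{ji}|\le C|t_{ji}|^3$ for $i\notin S$. Hence $\sum_{i\ne j}|\Psi_{ji}|\le C\delta$ for $j\notin S$. Every column satisfies $\sum_j|\Psi_{ji}|\le C\sum_j\langle\bar\xi_j,\hat v_i\rangle^2\le C$. By Schur's test,

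$$\|\Psi a\|\ge\|(\Psi a)_{S^c}\|\ge c\|a_{S^c}\|-C\sqrt\delta\ge c .$$

The Gram matrix $(\langle\xi_i,\xi_j\rangle^p)$ of the functions $\mathrm{He}_p(\langle w,\bar\xi_j\rangle)$ has absolute row sums at most $\Lambda\le C$. Normalizing $\sum_j(\Psi a)_j\mathrm{He}_p(\langle w,\bar\xi_j\rangle)$ thus gives a polynomial $\psi$ of degree $p$ with $\mathbb E\psi^2=1$ and $\mathbb E[g\psi]\ge c_*$, for a constant $c_*\in(0,1]$.

To pass to finite width, let $\lambda=n^{\varepsilon/4}$ and $\phi(z)=\max_{|s|\le\lambda}(2sz-s^2)$. This function is $2\lambda$-Lipschitz, and $0\le\phi(z)\le z^2$. Choosing $s=c_*\psi\mathbf 1_{|\psi|\le\lambda}$ and using $|g|\le C\sqrt n$, we get

$$\mathbb E\phi(g)\ge c_*^2-C\sqrt n\,\mathbb E\big[|\psi|\mathbf 1_{|\psi|>\lambda}\big]\ge c_*^2/2,$$

because every fixed moment of $\psi$ is bounded by (F3).

Apply Lemma 6 with $N=1$ and $T=CM_*$. The supremum over $a$ and $A$ of $|\frac1m\sum_j\phi(g(w_j))-\mathbb E\phi(g)|$ has expectation at most $C\lambda\sqrt{qM_*^2/m}\le Cn^{-\varepsilon/8}$. By Markov's inequality, with probability $1-o(1)$ and for all such $a$ and $A$,

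$$\|\Phi(A)a\|^2\ge\frac1m\sum_j\phi(g(w_j))\ge c_*^2/4 .$$

**Statement (c).** Let $\zeta(w)=\sum_i\tilde y_i\sigma'(\langle w,\bar\xi_i\rangle)\xi_i$. Taylor's formula gives

$$\sum_i\tilde y_i\sigma(\langle w,A\xi_i\rangle)=\sum_i\tilde y_i\sigma(\langle w,\bar\xi_i\rangle)+\langle w,\Delta\zeta(w)\rangle+\operatorname{rem}(w),$$

where $|\operatorname{rem}(w)|\le C\min\big(K\|\Delta^\top w\|^2,\ y_*\|\Delta^\top w\|\big)$. We bound the quadratic mean of each term over $w_1,\dots,w_m$. For the first term it is at most $Cy_*$, by (a).

The function $\zeta$ is even, bounded by $Cy_*$, and $CK$-Lipschitz. It is centered because $\Xi\tilde y=0$. Since $\langle w,\Delta\zeta(w)\rangle$ is odd, two applications of Poincaré's inequality give

$$\mathbb E\langle w,\Delta\zeta\rangle^2\le2\mathbb E\|\Delta\zeta\|^2+CK^2\,\mathbb E\|\Delta^\top w\|^2\le CK^2\|\Delta\|_F^2 .$$

Apply (F5) to the vectors $w_j\zeta(w_j)^\top\in\mathbb R^{qd}$. Their empirical second moment matrix has expected norm at most

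$$CK^2+Cy_*^2\,\frac{(q+\log m)\log q}m\le C\big(K^2+y_*^2/M_*^2\big).$$

By Markov's inequality, with probability at least $1-1/\log n$ and for all admissible $\Delta$, the quadratic mean of the second term is at most

$$C\sqrt{\log n}\,\big(K\|\Delta\|_F+y_*\big)\le C\big(K\|\Delta\|_F^2+y_*\log n\big).$$

For the remainder, (F2) and a union bound show that, with probability $1-o(1)$, every submatrix of $\bar W$ with $k\ge q$ rows has squared norm at most $Ck\log(em/k)$. Sort the numbers $\|\Delta^\top w_j\|$ as $z_1\ge z_2\ge\cdots$. For $k\ge q$,

$$kz_k^2\le\sum_{j\le k}z_j^2\le C\|\Delta\|_F^2\,k\log(em/k).$$

Use the linear bound on the remainder for the $q$ largest values, and the quadratic bound for the others. This gives

$$\frac1m\sum_j\operatorname{rem}(w_j)^2\le Cy_*^2M_*^2\,\frac qm\log\frac{em}q+\frac{CK^2\|\Delta\|_F^4}m\sum_{k\le m}\log^2\frac{em}k\le C\big(y_*^2+K^2\|\Delta\|_F^4\big).$$

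Adding the three bounds proves (c). ∎

### B.2 Proof of Theorem 3

We work on the events of B.1, which do not depend on $L$. Fix $L\ge1$ and set

$$b=\|B\|,\qquad\nu=\operatorname{rms}\|V_k\|_F\le\mathcal L,\qquad\omega=M_*^2/\sqrt q\le n^{-\varepsilon/4}.$$

Note that $\|y\|\le\sqrt n\log n\le M_*^2$. Let $[0,\tau_*)$ be the maximal interval on which

$$\mathcal L<M_*\qquad\text{and}\qquad b>\tfrac12\max(1,\nu).\tag6$$

All estimates below hold on this interval. We will show that $\tau_*=\infty$.

**Forward and backward passes.** Let $\mathcal H=\sum_k\|H_k-H_{k-1}\|_F$, so that $\mathcal H\le\mathcal L\operatorname{rms}\|\Phi_k\|$. We have $\operatorname{rms}\|W_k\|\le4\sqrt m$ and $\|U_0\|\le C(1+\mathcal L)$. The identity $W_kU_{k-1}-\bar WU_0=(W_k-\bar W)U_0+W_k(U_{k-1}-U_0)$ gives

$$\operatorname{rms}\|\Phi_k-\Phi(A)\|_F\le C\big((1+\mathcal L)^2+\mathcal H\big)/\sqrt q .$$

Using Proposition 2(a) and $\mathcal L/\sqrt q=o(1)$, we deduce

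$$\mathcal H\le C\mathcal L(1+\mathcal L),\qquad\operatorname{rms}\|\Phi_k-\Phi(A)\|_F\le C\omega.\tag7$$

Also $\frac1L\sum_k\max_i\|D_{k,i}\|\le C\mathcal L/\sqrt q$. Hence, for any row vector $R$,

$$P_k=B^\top R+E_k,\qquad\|E_k\|_F\le Cb\|R\|\mathcal L/\sqrt q .$$

**Coercivity.** The first two blocks of (3) give

$$\|J^*R\|\ge\sqrt q\,b\|\Xi R^\top\|-Cb\|R\|\mathcal L,\qquad\|J^*R\|\ge b\|\Phi(A)R^\top\|-C\omega b\|R\|.$$

Divide the first inequality by $\sqrt q$, add the second, and apply Proposition 2(b). This shows that $\theta$ is $cb$-coercive. From now on $R$ is the residual. By (4) and the first inequality above,

$$\mathcal L'\ge cb\rho,\qquad-\rho'\ge cb\mathcal L',\qquad\sqrt q\,b\|\Xi R^\top\|\le C(1+\mathcal L)\mathcal L'.\tag8$$

**Approximate balancedness.** By (3), $\frac12(b^2)'=BH_LR^\top$ and $\frac12(\nu^2)'=\sum_k\langle H_k-H_{k-1},P_k\rangle$. Therefore

$$\tfrac12(b^2-\nu^2)'=BH_0R^\top-\sum_k\langle H_k-H_{k-1},E_k\rangle .$$

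The vector $BH_0$ lies in the row space of $\Xi$, and $\|BH_0\|\le2\|y\|+b\mathcal H\le CbM_*^2$. The first term is thus at most $CbM_*^2\|\Xi R^\top\|$ in absolute value. The second is at most $CM_*^2b\rho\mathcal L/\sqrt q$. By (8), both are at most $C\omega(1+\mathcal L)\mathcal L'$. Integrating,

$$|b^2-\nu^2-1|\le C\omega(1+\mathcal L)^2.\tag9$$

**First phase: $\mathcal L\le C$ as long as $\rho\ge y_*$.** While $\mathcal L\le1$, the projection of the output $BH_L$ on $\ker\Xi$ has norm at most $b\mathcal H\le C_0$, for a constant $C_0$. The projection of $R$ on $\ker\Xi$ then has norm at most $y_*+C_0$. If also $\rho>y_*+C_0$, then (8) gives

$$z:=\big(\rho^2-(y_*+C_0)^2\big)^{1/2}\le C\|\Xi R^\top\|\le C\mathcal L'/\sqrt q .$$

Since $zz'=-(\mathcal L')^2$, we get $-z'\ge c\sqrt q\,\mathcal L'$. Hence $\mathcal L\le C\|y\|/\sqrt q=o(1)$ during this period, so $\mathcal L$ cannot reach $1$ before $\rho\le y_*+C_0$. By (8), a further decrease of $\rho$ by $C_0$ adds a bounded length.

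**Second phase: growth of the readout.** Suppose now that $u:=y_*-\rho>0$. Since $H_0\tilde y=0$,

$$y_*u\le(Y-R)\tilde y=B(H_L-H_0)\tilde y\le b\nu\operatorname{rms}\|\Phi_k\tilde y\|\le Cb^2\big(y_*\log n+K\mathcal L^2\big).$$

The last step uses (6), (7) and Proposition 2(c). Put $\chi=\mathcal L\sqrt{K/y_*}$. Together with (8), this gives

$$u\le Cb^2(\log n+\chi^2),\qquad\mathcal L'\le C\sqrt{\log n+\chi^2}\;\frac{u'}{\sqrt u}.\tag{10}$$

Consequently,

$$\frac{\chi'}{\sqrt{\log n+\chi^2}}\le C\sqrt{\frac K{y_*}}\;\frac{u'}{\sqrt u}.$$

At the start of this phase, $u=0$ and $\chi\le\mathcal L\le C$. Since $u\le y_*$, integration yields $\operatorname{arsinh}(\chi/\sqrt{\log n})\le C+C\sqrt K$. Thus

$$\log n+\chi^2\le\Omega^2,\qquad\text{where }\ \Omega=\exp\big(C\log^{3/4}n\big)=n^{o(1)}.$$

Substituting in (10),

$$u\le C\Omega^2b^2,\qquad\mathcal L\le C+C\Omega\sqrt u.\tag{11}$$

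**Conclusion.** In both phases,

$$\mathcal L\le C\Omega\,n^{1/4}\sqrt{\log n}\le M_*/2,\qquad1+\mathcal L\le C\Omega^2b .$$

The right side of (9) is then at most $C\omega\Omega^4b^2\le b^2$, so $b^2\ge(1+\nu^2)/2$. Both conditions in (6) hold with a margin, and continuity gives $\tau_*=\infty$.

The whole trajectory is therefore $c$-coercive, for every $L$. Statements (i) and (ii) follow from (4) and Proposition 1. The length bound in (iii) was just proved. The bound on $B^L(\infty)$ is trivial if $y_*=0$, and otherwise follows from (11) because $u\to y_*$. ∎

### B.3 Proof of Proposition 4

Constants depend only on $\sigma$ and $r$. Let $M=c_3\sqrt\kappa$. We will choose $c_3\le1/2$ small and $c_1\ge3$ large.

**Independent classes of layers.** Split $\{1,\dots,L\}$ into residue classes $I$ modulo $\lceil L/N\rceil$. Each class has between $N/4$ and $N$ elements, and its matrices $\bar W_k$ are independent. An average over layers is a convex combination of averages over classes. By Jensen's inequality, an exponential moment bound valid for each class also holds for such a combination.

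Apply this to the squared norms in (F2), after stacking the matrices of a class. With probability at least $1-(n+2)e^{-mN}\ge1-e^{-mN/2}$, for all $i$ and all $z\in\mathbb R^q$,

$$\operatorname{rms}\|\bar W_k\|_F\le C\sqrt{mq},\qquad\operatorname{rms}\|\bar W_k\bar\xi_i\|\le C\sqrt m,\qquad\operatorname{rms}\|\bar W_kz\|\le C\sqrt{m+q/N}\,\|z\|.\tag{12}$$

**Forward and backward passes.** Assume (12) and $\|\theta-\bar\theta\|\le M$. Since $M^2q/N\le m$, we have $\operatorname{rms}\|W_kA\xi_i\|\le C\sqrt m$. Also $\operatorname{rms}\|W_k\|_F\le C\sqrt{mq}$. So $s_i=\sum_k\|H_{k,i}-H_{k-1,i}\|$ satisfies

$$s_i\le CMm^{-1/2}\operatorname{rms}\|W_kU_{k-1,i}\|\le CM(1+s_i).$$

For small $c_3$, this gives $s_i\le CM$. In terms of the norm $|\cdot|_{\rm v}$ of Lemma 6, there is thus a constant $C_1$ such that

$$U_{k-1,i}=A\xi_i+\delta_{k,i},\qquad|\delta_{\cdot,i}|_{\rm v}\le C_1M/\sqrt q.\tag{13}$$

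Similarly, $\frac1L\sum_k\max_i\|D_{k,i}\|\le CM$. Hence, for every $R$,

$$\sum_k\|P_k-P_{k-1}\|_F\le CM\|P_L\|_F.\tag{14}$$

**A uniform lower bound.** Let $\mathcal T$ be the deterministic set of pairs $(a,z)$ such that $|a|_{\rm v}\le1$ and $z_{k,i}=\Delta\xi_i+\delta_{k,i}$, where $\|\Delta\|_F\le M$ and $\delta$ obeys the bound in (13). Since $n/q\le\Lambda$, we have $\sum_i|z_{\cdot,i}|_{\rm v}^2\le CM^2\Lambda$.

Put $g_k(w)=\sum_ia_{k,i}\sigma(\langle w,\bar\xi_i+z_{k,i}\rangle)$, let $w_{kj}$ be the rows of $\bar W_k$, and define

$$\mathcal D_I=\sup_{\mathcal T}\Big|\frac1{m|I|}\sum_{k\in I}\sum_{j\le m}\big(|g_k(w_{kj})|-\mathbb E|g_k|\big)\Big|.$$

Passing to a subsequence does not increase $|\cdot|_{\rm v}$, and $\log n\le Cq$ by Lemma 7. Lemma 6 therefore gives

$$\mathbb E\mathcal D_I\le C\sqrt{\frac{n+M^2\Lambda q}{mN}}\le C\sqrt{c_1^{-1}+c_3^2}\le\frac{c_0}4,$$

where $c_0$ is the constant of Lemma 7.

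Each $g_k$ is $C\sqrt\Lambda$-Lipschitz. So $\mathcal D_I$ is a $C\sqrt{\Lambda/(mN)}$-Lipschitz function of independent Gaussian variables. By (F1) and Jensen's inequality, $\sum_I\frac{|I|}L\mathcal D_I\le c_0/2$ with probability at least $1-e^{-cmN/\Lambda}$.

Work on this event, and let $\bar\Phi_k=m^{-1/2}\sigma(\bar W_kU_{k-1})$. For small $c_3$, Lemma 7 applies to every layer by (13). The Cauchy-Schwarz inequality and homogeneity in $a$ then give, for every sequence $(a_k)$ in $\mathbb R^n$,

$$\operatorname{rms}\|\bar\Phi_ka_k\|\ge\frac{c_0}L\sum_k\|a_k\|-\frac{c_0}2|a|_{\rm v}\ge\frac{c_0}2\|a_L\|-\frac{3c_0}2\sum_{k<L}\|a_{k+1}-a_k\|.$$

Apply this to each row of $(P_k)$ and sum in $\ell^2$ over the rows. Minkowski's inequality and (14) yield

$$\operatorname{rms}\|P_k\bar\Phi_k^\top\|_F\ge(c_0/2-CM)\|P_L\|_F .$$

Finally, $\operatorname{rms}\|\Phi_k-\bar\Phi_k\|_F\le CM\sqrt{\Lambda/m}\le Cc_3$, and $\|P_L\|_F\ge\|R\|_F/2$. For small $c_3$,

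$$\|J^*R\|\ge\operatorname{rms}\|P_k\Phi_k^\top\|_F\ge\frac{c_0}8\|R\|_F .$$

For tied weights the classes are singletons, and neither (12) nor $\mathcal D_{\{k\}}$ depends on $k$ or $L$. ∎

### B.4 Proof of Theorem 5

Let $\mathcal E_L$ be the event of Proposition 4, and take $c\le\min(\gamma^2,\gamma^2c_3^2/4)$. On $\mathcal E_L$, (4) bounds the length by $\|Y\|_F/\gamma\le c_3\sqrt\kappa/2$ as long as the flow stays in the ball of radius $c_3\sqrt\kappa$. So the flow never leaves this ball, and the loss bound follows.

By Fatou's lemma, $\mathcal E_L$ occurs for infinitely many $L$ with probability at least $1-2e^{-c_2mN/\Lambda}$. Proposition 1 applies on that event. ∎

## C Some technical lemmas

We use the following standard facts.

**(F1)** If $f$ is a $\beta$-Lipschitz function of a standard Gaussian vector, then $\mathbb Ee^{\lambda(f-\mathbb Ef)}\le e^{\lambda^2\beta^2/2}$. For $f$ of class $\mathcal C^1$, Poincaré's inequality $\operatorname{Var}f\le\mathbb E\|\nabla f\|^2$ holds (Boucheron et al., 2013).

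**(F2)** Let $G$ be an $a\times b$ standard Gaussian matrix with $a\ge b$. Its singular values lie within $\sqrt b+u$ of $\sqrt a$ with probability at least $1-2e^{-u^2/2}$ (Davidson and Szarek, 2001). In particular, $\mathbb Ee^{\|G\|^2/8}\le e^{C(a+b)}$. An $a\times b$ matrix with independent centered $C$-sub-Gaussian rows has norm $O(\sqrt a)$ with probability at least $1-2e^{-a}$, by the net argument in Vershynin (2018, Section 4.4).

**(F3)** The orthonormal Hermite polynomials satisfy $\mathbb E[\mathrm{He}_l(\langle w,u\rangle)\mathrm{He}_{l'}(\langle w,v\rangle)]=\mathbf 1_{l=l'}\langle u,v\rangle^l$ for unit vectors $u,v$. A polynomial $\psi(w)$ of degree at most $p$ satisfies $\|\psi\|_{L^\beta}\le(\beta-1)^{p/2}\|\psi\|_{L^2}$ for $\beta\ge2$ (Janson, 1997). We denote by $\eta_l(s)$ the $l$-th Hermite coefficient of $\sigma(s\,\cdot)$, which is Lipschitz in $s$. Since $\sigma$ is not a polynomial, $\eta_l(1)\ne0$ for infinitely many $l$.

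**(F4)** Let $\epsilon_j$ be independent signs, and let $\varphi_j$ be $1$-Lipschitz with $\varphi_j(0)=0$. For a bounded set of vectors $t$ and $\beta\ge1$, the contraction inequality states that

$$\Big\|\sup_t\big|\textstyle\sum_j\epsilon_j\varphi_j(t_j)\big|\Big\|_{L^\beta}\le2\Big\|\sup_t\big|\textstyle\sum_j\epsilon_jt_j\big|\Big\|_{L^\beta}.$$

For partial sums $S_k$ of independent symmetric vectors in a Banach space, Lévy's inequality gives $\mathbb E\max_{k\le N}\|S_k\|^\beta\le2\mathbb E\|S_N\|^\beta$ (Ledoux and Talagrand, 1991, Theorem 4.12 and Proposition 2.3).

**(F5)** For i.i.d. vectors $z_j\in\mathbb R^D$ (Tropp, 2016, Theorem 5.1),

$$\mathbb E\Big\|\frac1m\sum_{j\le m}z_jz_j^\top\Big\|\le2\|\mathbb Ez_1z_1^\top\|+\frac{C\log(2D)}m\,\mathbb E\max_j\|z_j\|^2 .$$

For a finite sequence $z=(z_k)_{k\le N}$ of vectors, let $|z|_{\rm v}=\|z_N\|+\sum_{k<N}\|z_{k+1}-z_k\|$.

**Lemma 6.** *Let $w_{kj}$, for $k\le N$ and $j\le m$, be independent standard Gaussian vectors in $\mathbb R^q$. Let $\phi$ be $1$-Lipschitz with $\phi(0)=0$. For $a_k\in\mathbb R^n$ and $z_{k,i}\in\mathbb R^q$, put $g_k(w)=\sum_ia_{k,i}\sigma(\langle w,\bar\xi_i+z_{k,i}\rangle)$. Then*

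$$\mathbb E\sup\Big|\frac1{mN}\sum_{k,j}\big(\phi(g_k(w_{kj}))-\mathbb E\phi(g_k)\big)\Big|\le C_\sigma\sqrt{\frac{n+T^2(q+\log n)}{mN}},$$

*where the supremum is over $|a|_{\rm v}\le1$ and $\sum_i|z_{\cdot,i}|_{\rm v}^2\le T^2$.*

*Proof.* Summation by parts gives, for any two sequences of vectors,

$$\Big|\sum_k\langle z_k,b_k\rangle\Big|\le|z|_{\rm v}\max_k\Big\|\sum_{l\le k}b_l\Big\|.\tag{15}$$

Symmetrize, remove $\phi$ by contraction, apply (15) to $a$, and use Lévy's inequality. The left side of the claim is then at most $\frac8{mN}\mathbb E\sup_z\|S(z)\|$, where

$$S_i(z)=\sum_{k,j}\epsilon_{kj}\,\sigma(\langle w_{kj},\bar\xi_i+z_{k,i}\rangle).$$

A second moment computation gives $\mathbb E\|S(0)\|\le C\sqrt{nmN}$.

Let $\Upsilon_i(u)$ be the supremum of $|S_i(z)-S_i(0)|$ over $|z_{\cdot,i}|_{\rm v}\le u$. Contraction conditionally on the $w_{kj}$, followed by (15) and Lévy's inequality, gives for $\beta\ge2$

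$$\|\Upsilon_i(u)\|_{L^\beta}\le Cu\Big\|\sum_{k,j}\epsilon_{kj}w_{kj}\Big\|_{L^\beta}\le Cu\sqrt{mN(q+\beta)} .$$

Let $\Upsilon$ be the maximum of $\Upsilon_i(u)/u$ over $i\le n$ and $u\in\{2^{-l}T:0\le l\le n\}$. Taking $\beta=2+2\log n$ shows that $\mathbb E\Upsilon\le C\sqrt{mN(q+\log n)}$.

Rounding $|z_{\cdot,i}|_{\rm v}$ up to this grid gives $|S_i(z)-S_i(0)|\le\Upsilon\,(2|z_{\cdot,i}|_{\rm v}+2^{-n}T)$. Hence $\|S(z)-S(0)\|\le3T\Upsilon$, and the claim follows. ∎

**Lemma 7.** *Assume (2). Then $q\ge n^{2/r}/2$. Moreover, there are $c_0,\epsilon_0>0$, depending only on $\sigma$ and $r$, with the following property. If $v_i=A\xi_i+\delta_i$, with $\|A-\bar A\|_F\le\epsilon_0$ and $\|\delta_i\|\le\epsilon_0/\sqrt q$, then*

$$\mathbb E\Big|\sum_ia_i\sigma(\langle w,v_i\rangle)\Big|\ge c_0\|a\|\qquad\text{for all }a\in\mathbb R^n .$$

*Proof.* The first claim follows from $q\ge d$ and $n^2/d\le\|\Xi^\top\Xi\|_F^2\le2n^{2-2/r}$.

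By Gershgorin's theorem, the Gram matrix of the tensors $\xi_j^{\otimes r}$ has norm at most $2$. Hence $\sum_j\langle v,\xi_j\rangle^{2r}\le2\|v\|^{2r}$ for all $v$. Write

$$\langle v_i,v_j\rangle=\langle\xi_i,\xi_j\rangle+\langle(A^\top A-I)\xi_i,\xi_j\rangle+O(\epsilon_0/\sqrt q).$$

As vectors indexed by $j\ne i$, the three terms have $\ell^{2r}$ norms at most $4^{-1/(2r)}$, $C\epsilon_0$ and $C\epsilon_0$. Also $\|v_i\|=1+O(\epsilon_0)$. For small $\epsilon_0$, the unit vectors $\hat v_i=v_i/\|v_i\|$ thus satisfy $\sum_{j\ne i}\langle\hat v_i,\hat v_j\rangle^{2r}\le1/2$. So, for every $l\ge2r$, the matrix $(\langle\hat v_i,\hat v_j\rangle^l)$ has spectrum in $[1/2,3/2]$.

Let $g=\sum_ia_i\sigma(\langle w,v_i\rangle)$. Its component of degree $l$ is $g_l=\sum_ia_i\eta_l(\|v_i\|)\mathrm{He}_l(\langle w,\hat v_i\rangle)$. Fix $p\ge2r$ with $\eta_p(1)\ne0$. For small $\epsilon_0$,

$$\|g_p\|_{L^2}\ge c\|a\|,\qquad\sum_{l>p}\|g_l\|_{L^2}^2\le\tfrac32\sum_ia_i^2\,\mathbb E\sigma(\langle w,v_i\rangle)^2\le C\|a\|^2 .$$

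Hence $\psi=\sum_{l\le p}g_l$ satisfies $\|g\|_{L^2}\le C\|\psi\|_{L^2}$. By Hölder's inequality and (F3),

$$\|\psi\|_{L^2}^2=\mathbb E[g\psi]\le\|g\|_{L^{4/3}}\|\psi\|_{L^4}\le3^{p/2}\|g\|_{L^1}^{1/2}\|g\|_{L^2}^{1/2}\|\psi\|_{L^2}.$$

It follows that $\|g\|_{L^1}\ge c\|g\|_{L^2}\ge c_0\|a\|$. ∎

**Lemma 8.** *Under (H), the following hold with probability $1-o(1)$:*

- *the $d$ singular values of $\Xi$ lie in $[c,C]$;*
- *$\|\Xi_S^\top\Xi_S-I\|\le1/\log n$ for every set $S$ of at most $n^{0.9}$ columns;*
- *$\|\tilde y\|_\infty\le C\log^{3/2}n$.*

*Proof.* Write $\xi_i=g_i/\|g_i\|$ with independent standard Gaussian vectors $g_i$. With probability $1-o(1)$, $\|g_i\|^2/d=1+O(n^{-1/3})$ for all $i$.

Since $2d\le n\le\alpha d$, (F2) gives the first claim. It also gives the same bounds for each of the $n$ matrices obtained by deleting one column. For the second claim, use (F2) with $u^2=4|S|\log n$ and a union bound over $S$. The resulting deviation is $O(n^{-0.05}\sqrt{\log n})$.

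For the third claim, let $\beta^{(i)}$ be the least squares coefficient of $y$ on the $\xi_j$, computed without observation $i$. The leave-one-out identity reads

$$\tilde y_i=(1-\pi_i)\big(y_i-\langle\beta^{(i)},\xi_i\rangle\big),\qquad\pi_i=\xi_i^\top(\Xi\Xi^\top)^{-1}\xi_i\in[0,1].$$

The singular value bounds give $\|\beta^{(i)}\|\le C\sqrt n\log n$. As $\xi_i$ is uniform and independent of $\beta^{(i)}$, we have $|\langle\beta^{(i)},\xi_i\rangle|\le2\|\beta^{(i)}\|\sqrt{(\log n)/d}$ with probability at least $1-2n^{-2}$. A union bound over $i$ finishes the proof. ∎
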